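# Throughput and Delay Scaling of Content-Centric Ad Hoc Wireless Networks: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahdian and Yeh state throughput and delay laws for a random wireless network in which each request travels, by multi-hop unicast, to the closest node caching the content. We give a short proof of a corrected form of their main theorem, in the same fluid model. The law for the mean delay, and both converse bounds for schemes with a common transmission radius, are proved for every popularity distribution and every caching allocation. The throughput law is false in that generality, because the holders of a popular content can be overloaded. We prove a throughput bound for all allocations, and it gives the stated law under an explicit balance condition. When there are at most a third as many contents as nodes, every feasible allocation can be balanced within the same total cache budget, and the performance claimed for it is then attained. The optimal scaling follows from Hölder's inequality.

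## I. Introduction and Related Work

Caching lets a wireless node fetch content from a nearby peer instead of a distant source. Shorter routes mean less delay and less interference. The question is how large this gain is as the network grows.

For $n$ randomly placed source-destination pairs, Gupta and Kumar [2] found a per-node throughput of $\Theta(1/\sqrt{n\log n})$. El Gamal et al. [3] showed that relaying through cells of area $a$ gives throughput $\Theta(1/(n\sqrt a))$ and delay $\Theta(1/\sqrt a)$. We use their cell schedule, and the packing bound of [2].

Mahdian and Yeh [1] carry this analysis over to caching. Suppose that content $m$ is requested with probability $p_m$ and stored at $X_m$ random nodes. Put

$$
h_m=\max\Big\{1,\frac1{\sqrt{aX_m}}\Big\},\qquad H=\sum_m p_mh_m,\qquad w=\max_m\frac{p_m}{X_m}.
$$

Their main result [1, Theorem 1] asserts that, for $a\ge 2\log n/n$ and every feasible allocation, routing to the closest holder gives throughput and delay

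$$
\lambda(n)=\Theta\Big(\frac1{naH}\Big),\qquad D(n)=\Theta(H). \tag{1}
$$

It also asserts that both are order-optimal among schemes with uniformly placed holders and the same transmission radius.

Related laws are known for other schemes. Gitzenis et al. [4] treat a deterministic placement on a grid. They use the replication rule $X_m\propto p_m^{2/3}$, which goes back to Jin and Wang [5]. Jeon et al. [6] treat random placement, with bounds for heavy-tailed popularity that match up to factors $n^\epsilon$. Lee et al. [7] obtain constant-factor laws with a small outage probability, using clusters and percolation-based routing.

The load on holders has also been studied. Azimdoost et al. [8] examine the bottleneck next to a server. Jafari Siavoshani et al. [9] show that nearest-replica assignment on a grid can overload a server by a factor $\log n$. Tewari and Kleinrock [10] equalize server loads by replicating in proportion to popularity, and we borrow this idea in Section IV.

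**The throughput assertion in (1) is false as stated.** Its proof [1, Lemma 5] treats the routes of different requesters as independent, although routes to a common holder all meet in that holder's cell. Example 1 below violates (1) by a factor of order $\sqrt{n/\log n}$. For every allocation, we prove instead that $D(n)=\Theta(H)$ and

$$
\Omega\Big(\frac1{n(aH+w\log n)}\Big)\le\lambda(n)\le O\Big(\frac1{n(aH+w)}\Big).
$$

All the assertions of [1, Theorem 1] then hold for allocations that are *balanced*, in the sense that

$$
w\log n=O(aH). \tag{2}
$$

For the scheme of [1], this condition is also necessary whenever $w$ is attained by a content with at least $n^\epsilon$ holders.

We know of no earlier proof for this scheme other than the argument in [1], which we simplify in three ways. First, one Gaussian estimate controls both route lengths and cell loads. Ranking the requesters by their distance from a cell reduces an exponential moment to single-route probabilities, so the joint law of the routes is never needed. Second, the converse for a common rate is a counting argument. No exact nearest-holder distance is computed, and the Wallis integral and binomial expansions of [1] disappear. Third, Hölder's inequality replaces the Lagrangian analysis and its threshold estimates.

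## II. Network Model

The model is that of [1]. There are $n$ nodes, placed independently and uniformly on the unit torus, and $M$ contents of equal size. Each request is for content $m$ with probability $p_m>0$, independently of the others.

An *allocation* is a list of integers $1\le X_m\le n$. It is *feasible* if $\sum_m X_m\le nK$, where $K\ge1$ is a constant. As in [1], only this total constraint is imposed. Content $m$ is stored permanently at a set $\chi_m$ of $X_m$ nodes, called its *holders*. In [1], $M=\Theta(n^\beta)$ with $\beta<1$. We need only $M\le n/3$, and only in Section IV.

Each request sends an Interest Packet to a holder and receives its own Data Packet, which is at least as large. Requests are not merged. Following [1], a node that requests a content it holds still uses the network. If it is the only holder, we count one hop inside its cell.

The torus is cut into square cells of area $a$, where $2\log n/n\le a\le1$. As in [1], we ignore rounding and take $1/a$ to be a perfect square. The *cell distance* is the maximum-norm distance on this periodic grid. At most $(2k+1)^2$ cells lie within cell distance $k$ of a given cell.

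All nodes use the radius $r=\sqrt{8a}$ and send $W$ bits per slot. A transmission succeeds when its receiver is within distance $r$ of the sender and at least $(1+\Delta)r$ from every other sender. This is the common-radius Protocol Model of [2], on which the converse in [1] relies. A schedule valid here also obeys the link-length rule stated in [1, Section II]. We use two consequences.

- **(P1)** Simultaneous successful senders are at least $\Delta r$ apart, by the triangle inequality. Each cell therefore sends $O(1)$ bits per slot, and the network sends $O(1/a)$.
- **(P2)** A cell can interfere with only $O(1)$ others. Greedy coloring therefore gives an interference-free schedule that activates each cell once every $O(1)$ slots. A node in an active cell can reach that cell and its eight neighbors.

We use the *fluid model* of [1], [3]. Packets are arbitrarily small, and a node served at rate $\lambda_i$ receives content $m$ as a steady flow of rate $p_m\lambda_i$. A packet makes at most one hop per slot. A cell that is not overloaded forwards all waiting packets in its next active slot.

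Logarithms are natural, and "w.h.p." means with probability tending to 1. Implied constants do not depend on $n$, $a$, $M$, $(p_m)$ or $(X_m)$, except through fixed parameters named in a statement, such as a Zipf exponent or the constant in (2).

## III. Throughput and Delay

**Definition 1 (Throughput).** For given positions and holders, $\lambda'$ is the average over nodes of the long-run rate at which requested content is received. Set $\lambda(n)=E[\lambda']$.

**Definition 2 (Delay).** For given positions and holders, $D'$ is the average over nodes of the long-run mean time between sending an Interest Packet and receiving its Data Packet. Set $D(n)=E[D']$.

A bound holds *in mean* if it holds for $\lambda(n)$ or $D(n)$, which are the quantities defined in [1]. Bounds stated w.h.p. refer to $\lambda'$ or $D'$.

Call the node positions *regular* if every cell contains between $na/20$ and $3na$ nodes.

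**Lemma 1.** *The positions fail to be regular with probability $o(\sqrt a)$.*

*Proof.* The number of nodes in a cell is binomial with mean $na$. The Chernoff bound for its tail beyond $xna$ is $\exp(-na(x\log x-x+1))$. At $x=1/20$ and at $x=3$, this is at most $e^{-3na/4}\le n^{-3/2}$. A union bound over the cells gives $2a^{-1}n^{-3/2}=2\sqrt a\,(na)^{-3/2}$. ∎

In the next two lemmas, **regular positions are fixed**. The only randomness is in the sets $\chi_m$, which are independent uniform subsets of sizes $X_m$.

Let $L(i,m)$ be the shortest segment from node $i$ to the closest holder of $m$ other than $i$. If there is no such holder, the segment is a point. Unroll the segment onto the plane, and let $v(i,m)\in\mathbb Z^2$ be the index of its last cell minus that of its first. Write $|v|$ for the maximum norm, and call the line *long* if $|v(i,m)|\ge4$.

**Lemma 2.** *Let $b=aX_m$. There are absolute constants $c,C>0$ such that*

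$$
P\{v(i,m)=v\}\le Cb\,e^{-3cb|v|^2}\qquad\text{for }|v|\ge4, \tag{3}
$$

*and*

$$
\sum_{v\in\mathbb Z^2}|v|\,b\,e^{-2cb|v|^2}=O(b^{-1/2}). \tag{4}
$$

*Proof.* Let $v$ be a possible displacement with $k=|v|\ge4$. A line with this displacement has length at least $(k-1)\sqrt a$. Let $T$ be the set of nodes at cell distance between $1$ and $k/4$ from $i$. They are all within distance $\sqrt2(k/4+1)\sqrt a<(k-1)\sqrt a$ of $i$, and regularity gives $|T|=\Omega(nak^2)$.

The event in (3) therefore requires that some node $y$ of the last cell is a holder, and that no node of $T$ is. There are at most $3na$ choices of $y$, and each is a holder with probability $X_m/n$. Given this, the other holders avoid $T$ with probability at most

$$
(1-|T|/n)^{X_m-1}\le e^{1-X_m|T|/n}.
$$

Multiplying the three bounds gives (3).

For (4), there are $8k$ vectors with $|v|=k$, and $bk^2e^{-cbk^2}\le1/c$. The sum is thus at most $(8/c)\int_0^\infty e^{-cbx^2}dx=O(b^{-1/2})$. ∎

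The *load* of a cell $Q$ is

$$
\ell(Q)=\sum_m p_m\,\#\{i: L(i,m)\text{ meets }Q\}.
$$

The next lemma is the key step. It takes the place of [1, Lemma 5].

**Lemma 3.** *With probability at least $1-1/n$, every cell has load $O\big(n(aH+w\log n)\big)$.*

*Proof.* Fix $Q$. Lines that meet $Q$ and are not long start within cell distance 3 of $Q$, so they contribute $O(na)$ to its load. Let $Z_m$ be the number of long lines for content $m$ that meet $Q$. It depends only on $\chi_m$, so the $Z_m$ are independent.

Label the nodes $1,\dots,n$ in order of nondecreasing cell distance from $Q$. Let $J$ be the set of nodes counted by $Z_m$. The $s$-th smallest label in $J$ is at least $s$. Hence, for $t\ge0$,

$$
e^{tZ_m}-1=\sum_{s=1}^{Z_m}\big(e^{ts}-e^{t(s-1)}\big)\le t\sum_{j\in J}e^{tj}. \tag{5}
$$

The expectation of the right side involves only one line at a time.

Group the lines by their displacement $v$. A line with displacement $v$ that meets $Q$ starts in one of $O(|v|)$ fixed cells: those swept when $Q$ slides by $-v\sqrt a$, and their neighbors. So only $O(na|v|)$ nodes $j$ can start such a line. Any node that does is within cell distance $|v|$ of $Q$, so its label satisfies

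$$
j\le 3na(2|v|+1)^2\le27na|v|^2.
$$

For $t\le cX_m/(27n)$ this gives $e^{tj}\le e^{cb|v|^2}$. By (5), (3) and (4),

$$
E[e^{tZ_m}]\le1+t\sum_{|v|\ge4}O(na|v|)\,b\,e^{-2cb|v|^2}\le\exp(C'\,t\,na\,h_m),
$$

with an absolute constant $C'$.

Put $\theta=c/(27nw)$. By the definition of $w$, the value $t=\theta p_m$ is allowed for every $m$. Independence gives

$$
E\Big[\exp\Big(\theta\sum_m p_mZ_m\Big)\Big]\le\exp(C'\theta\,naH).
$$

By Markov's inequality, $\sum_mp_mZ_m$ exceeds $C'naH+(2\log n)/\theta$ with probability at most $n^{-2}$. A union bound over the at most $n$ cells finishes the proof. ∎

In [1] the lines are counted for a single round of random requests. Given the holders, that count is a sum of independent indicators with mean $\ell(Q)$. By the Chernoff bound it is $O(\ell(Q)+\log n)$ in every cell w.h.p. Since $\log n\le na$, the bound of Lemma 3 holds w.h.p. for that count too.

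The scheme we analyze is the one proposed in [1].

### A. Caching Scheme

Independently for each $m$, draw $\chi_m$ uniformly from the sets of $X_m$ nodes.

### B. Transmission Scheme

1. If some cell is empty, the nodes take turns communicating directly with their holders. This fallback has delay $O(1)$ and throughput $O(1/n)$.
2. Otherwise, the cells follow the schedule (P2). An Interest Packet follows $L(i,m)$, visiting one node in each cell that the line meets. The Data Packet retraces this route.
3. All nodes are served at one common rate, the largest that overloads no cell.

A cell met by $L(i,m)$ sends $O(1)$ packets for each request on that line. So the common rate is $\Omega(1/\max_Q\ell(Q))$. The delay of a request is at most a constant times the number of cells its line meets, which is $O(1+|v(i,m)|)$.

**Theorem 1.** *Let $2\log n/n\le a\le1$. The following hold for every popularity distribution and every allocation.*

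1. *The scheme above has mean delay $D(n)=\Theta(H)$. Its throughput is, w.h.p. and in mean,*
$$
\Omega\Big(\frac1{n(aH+w\log n)}\Big).
$$
2. *Every scheme with radius $r=\sqrt{8a}$, wherever it places the $X_m$ holders, has w.h.p. and in mean delay $\Omega(H)$ and throughput*
$$
O\Big(\frac1{n(aH+w)}\Big).
$$
3. *Under the balance condition (2), the scheme above has throughput $\Theta(1/(naH))$ and delay $\Theta(H)$, w.h.p. and in mean. Both are order-optimal among the schemes of part 2.*

*Proof.* All quantities are nonnegative, so a lower bound that holds w.h.p. also holds in mean.

*Part 1.* The throughput bound follows from Lemmas 1 and 3. For regular positions, (3) and (4) give $E[1+|v(i,m)|]=O(h_m)$, so the expected delay is $O(H)$. For irregular positions the delay is $O(a^{-1/2})$, and these add $o(1)$ to the mean by Lemma 1. The matching lower bound comes from part 2.

*Part 2.* Take regular positions and any holders. At most $3naX_m(2k+1)^2$ nodes are within cell distance $k$ of $\chi_m$. So at least half of the nodes are at a cell distance $k$ from $\chi_m$ with $2k+1\ge(6aX_m)^{-1/2}$.

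Since $r<3\sqrt a$, such a node needs at least $\max\{1,k/3\}=\Omega(h_m)$ hops to obtain $m$. Averaged over nodes and requests, the hop count is $\Omega(H)$, and so is the delay.

If all nodes are served at rate $\lambda'$, then (P1) gives

$$
n\lambda'H=O(1/a). \tag{6}
$$

For irregular positions we still have $n\lambda'=O(1/a)$. These have probability $o(\sqrt a)=o(1/H)$, so (6) also holds in mean. A common rate is the case argued in [1]. Definition 1 also permits unequal rates, and Appendix A proves (6) for those.

Finally, content $m$ is delivered at total rate $n\lambda'p_m$, while its holders together send at rate at most $WX_m$. Hence, always,

$$
n\lambda'w\le W. \tag{7}
$$

Together, (6) and (7) give the throughput bound. The fallback of our scheme obeys this bound too, because $aH+w\le2$.

*Part 3.* Under (2), the bounds of parts 1 and 2 match. It remains to bound the delay w.h.p. Counting the incidences of lines and cells gives $D'=O\big(n^{-1}\sum_Q\ell(Q)\big)$. There are $1/a$ cells, and w.h.p. each has load $O(naH)$ by Lemmas 1 and 3. So $D'=O(H)$ w.h.p. ∎

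Balanced allocations thus satisfy the relation $D(n)\lambda(n)=\Theta(1/(na))$ of [1]. Some restriction on the allocation is unavoidable.

**Example 1.** Take $a=\Theta(\log n/n)$, Zipf popularity $p_m\propto m^{-2}$, and $X_m=1$ for all $m$. This allocation is feasible, and $H=a^{-1/2}$. Formula (1) asserts a throughput of $\Theta(1/\sqrt{n\log n})$. But $p_1>1/2$, so a single node answers more than half of all requests. By (7), $\lambda'\le2W/n$ in every realization.

The logarithm in (2) cannot be dropped either.

**Proposition 1.** *Fix $\epsilon>0$, and let $m=m(n)$ be a content with $X_m\ge n^\epsilon$. Then the scheme above has $\lambda'=O\big(X_m/(np_m\log n)\big)$ w.h.p.*

*Proof.* See Appendix B. ∎

If such a content attains $w$, the throughput bound in Theorem 1, part 1, is therefore tight w.h.p. In that case the throughput law in (1) holds w.h.p. if and only if (2) holds.

## IV. Optimized Caching

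Assume now that $M\le n/3$. Any allocation with $X_m\ge np_m/3$ for all $m$ is balanced, since

$$
w\log n\le \frac{3\log n}{n}\le\frac32\,aH. \tag{8}
$$

As a result, every throughput and delay promised by (1) can be attained in order, after a change of allocation.

**Corollary 1.** *Let $M\le n/3$, and let $(X_m)$ be any feasible allocation, with parameter $H$. Then*

$$
X'_m=\lceil(X_m+np_m)/3\rceil
$$

*is feasible. With this allocation the scheme has throughput $\Omega(1/(naH))$ and delay $O(H)$, w.h.p. and in mean.*

*Proof.* We have $X'_m\le n$ and $\sum_mX'_m\le(nK+n)/3+M\le nK$. The new allocation is balanced by (8). Its parameter is at most $\sqrt3H$, because $X'_m\ge X_m/3$. Apply Theorem 1, part 3. ∎

To optimize over allocations, set

$$
S=\sum_mp_m^{2/3},\qquad H^*=\max\Big\{1,\frac{S^{3/2}}{\sqrt{na}}\Big\}.
$$

**Theorem 2.** *Let $M\le n/3$ and $2\log n/n\le a\le1$. For every popularity distribution, the allocation*

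$$
X_m=\Big\lceil\frac n3\Big(p_m+\frac{p_m^{2/3}}S\Big)\Big\rceil
$$

*is feasible. With it the scheme has delay $\Theta(H^*)$ and throughput $\Theta(1/(naH^*))$, w.h.p. and in mean. No scheme with radius $\sqrt{8a}$ and a feasible allocation improves either order.*

*Proof.* For any feasible allocation, Hölder's inequality gives

$$
S=\sum_m\Big(\frac{p_m}{\sqrt{X_m}}\Big)^{2/3}X_m^{1/3}\le(\sqrt a\,H)^{2/3}(nK)^{1/3}.
$$

Since also $H\ge1$, we get $H=\Omega(H^*)$.

The displayed allocation has total size at most $2n/3+M\le n$, and it is balanced by (8). From $X_m\ge np_m^{2/3}/(3S)$ we get $H\le1+\sqrt3\,S^{3/2}/\sqrt{na}$. Apply Theorem 1, parts 2 and 3. ∎

For Zipf popularity $p_m\propto m^{-\alpha}$, comparing sums with integrals gives

$$
S^{3/2}=\frac{\big(\sum_{m\le M}m^{-2\alpha/3}\big)^{3/2}}{\sum_{m\le M}m^{-\alpha}}=
\begin{cases}
\Theta(1),&\alpha>3/2,\\
\Theta\big((\log M)^{3/2}\big),&\alpha=3/2,\\
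\Theta\big(M^{3/2-\alpha}\big),&1<\alpha<3/2,\\
\Theta\big(\sqrt M/\log M\big),&\alpha=1,\\
\Theta\big(\sqrt M\big),&\alpha<1.
\end{cases}
$$

This recovers the five delay laws of [1, Theorem 2]. The corresponding throughput is

$$
\Theta\Big(\min\Big\{\frac1{na},\ \frac1{S^{3/2}\sqrt{na}}\Big\}\Big).
$$

For $\alpha\le3/2$, [1] prints $\max\{1/n,\cdot\}$ where $\min\{1/(na),\cdot\}$ is needed. The two agree when $a=\Theta(\log n/n)$.

The allocation in [1] is capped at $1/a$ holders per content. For $\alpha>3/2$ and $a=\Theta(\log n/n)$ it has $X_1=1/a$, so by Proposition 1 it falls short of the optimal throughput by a factor $\Omega(\log n)$. The allocation of Theorem 2 has no such cap.

## V. Conclusions

The mean delay law and the converse bounds of Mahdian and Yeh hold for all allocations. Their throughput law fails in general and holds for balanced allocations, which include an order-optimal one. The upper bounds on delay and load rest on the single-route estimate (3) and the ranking inequality (5).

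We have not determined the throughput of the heterogeneous networks in [1, Section V], where the same bottleneck appears. Suppose that $\alpha<1$ and $M=n^\beta$ with $\beta>1$. The at most $nK$ cached contents have total popularity $o(1)$, so the $f=n^\mu$ base stations, with $\mu<1$, serve almost every request. The throughput is then $O(f/n)$. This is below the order $\sqrt{f/(n\log n)}$ stated in [1, Theorem 3], so that result also needs revision.

## Appendix

### A. Proof of (6) for Unequal Rates

We charge a price for each transmitted bit. The price is the square root of a Hardy–Littlewood maximal function. The bound on its sum is Kolmogorov's inequality, proved below by the usual Vitali covering argument. Positions and holders are arbitrary.

Let node $i$ have rate $\lambda_i$, and suppose that $\Lambda=\sum_i\lambda_i=n\lambda'$ is positive. Let $\nu$ be the probability measure with mass $\lambda_i/\Lambda$ at node $i$. A *block* of radius $k$ consists of the cells within cell distance $k$ of some cell. A bit sent from cell $Q$ pays

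$$
\varphi(Q)=\max\frac{\sqrt{\nu(B)}}{2k+1},
$$

where the maximum is over all $k$ and all blocks $B$ of radius $k$ that contain $Q$.

Fix $t>0$. Go through the blocks with $\nu(B)>t^2(2k+1)^2$ in order of decreasing radius, keeping each one that is disjoint from those already kept. With their radii tripled, the kept blocks cover $\{\varphi>t\}$. This set therefore has at most $\sum_{\text{kept}}9(2k+1)^2\le9/t^2$ cells. Hence

$$
\sum_Q\varphi(Q)\le\int_0^\infty\min\Big\{\frac1a,\frac9{t^2}\Big\}\,dt=\frac6{\sqrt a}.
$$

By (P1), the total payment per slot is $O(a^{-1/2})$.

Now let node $i$ be at cell distance $k$ from a holder $y$. Let $B(y,i)$ be the block of radius $k$ centered at the cell of $y$. A bit going from $y$ to $i$ is sent at least $\max\{1,k/3\}\ge(2k+1)/7$ times from inside this block. It therefore pays at least $\sqrt{\nu(B(y,i))}/7$.

For fixed $y$ these blocks are nested, and $i$ lies in $B(y,i)$. So the nodes $i$ with $\nu(B(y,i))\le1/(2X_m)$ have total mass at most $1/(2X_m)$. Discard them for each $y\in\chi_m$. The remaining nodes have mass at least $1/2$. They pay $\Omega(X_m^{-1/2})$ per bit of content $m$, whichever holder serves them.

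Comparing the two bounds on the payment gives $\Lambda\sum_mp_m(aX_m)^{-1/2}=O(1/a)$. Also $\Lambda=O(1/a)$ by (P1). Adding these gives (6). ∎

### B. Proof of Proposition 1

As in [9, Lemma 1], we find an isolated holder by a second-moment argument. Write $X=X_m$. If $X>n/2$, the claim follows from $\lambda'=O(1/(na))=O(1/\log n)$. So let $n^\epsilon\le X\le n/2$.

Here we do not condition on positions. The holders of $m$ are then $X$ independent uniform points, and the other nodes are uniform and independent of them.

Tile the torus by squares of area $A=(1/4+o(1))\log X/X$. Call a square *isolated* if it contains exactly one holder of $m$, and that holder lies in the concentric square of half the side. The number $N$ of isolated squares has mean

$$
\frac X4(1-A)^{X-1}=X^{3/4+o(1)}.
$$

Moving one holder changes $N$ by at most 2. By the Efron–Stein inequality [11], a function of $X$ independent variables with this property has variance at most $2X$. Chebyshev's inequality then gives $N>0$ w.h.p.

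Choose an isolated square, looking only at the holders, and let $y$ be its holder. No other holder of $m$ is within $\sqrt A/4$ of $y$. So $y$ serves every non-holder within $\sqrt A/8$ of it. The number of such nodes is binomial with mean $(n-X)\pi A/64=\Omega(n\log n/X)$. This mean tends to infinity, so w.h.p. the number is at least half of it.

Each of these nodes draws rate $p_m\lambda'$ from $y$, which can send at rate at most $W$. The claim follows. ∎
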